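# Penalized estimation of mean and dispersion in proper dispersion models: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Antoniadis, Gijbels, Lambert-Lacroix and Poggi (2016) studied joint regression of mean and dispersion in proper dispersion models with $m_n$ parameters. Their main result is that the penalized likelihood has a $\sqrt{n/m_n}$-consistent local maximizer. We give a short, self-contained proof, valid when $m_n^2/n\to0$. The maximum of the likelihood ratio is bounded by an integral of a determinant, whose expectation is read off from the Cauchy–Binet formula. We assume a bounded nondegenerate design, twice continuously differentiable links, a SCAD-type penalty tuned as in their paper, and Bartlett identities whose absolute expectations are locally bounded. Their sparsity result follows if, in addition, the second derivative of the deviance has a square integrable local bound. An example shows that the published conditions alone do not imply sparsity. Both moment conditions are automatic in the normal, gamma, inverse normal, lognormal, von Mises and simplex models.

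**MSC 2020 subject classifications:** Primary 62F12; secondary 62J07, 62J12.

**Keywords and phrases:** Cauchy–Binet formula, Hellinger affinity, penalization, proper dispersion models, variable selection, SCAD.

## 1. Introduction

### 1.1. From Taylor expansions to Bregman divergences

Proper dispersion models ([10]) give a true likelihood in which both mean and dispersion may depend on covariates. Penalized estimation in these models, with a growing number $m_n$ of parameters, was studied by [1]. Theorem 4.1 of that paper gives a $\sqrt{n/m_n}$-consistent local maximizer when $m_n^4/n\to0$, and Theorem 4.2 states that it is sparse when $m_n^5/n\to0$. The proof separates mean and dispersion by Fisher orthogonality, introduces pseudo responses, and rewrites each submodel as a Bregman divergence. The estimates themselves are then taken from two theorems of [15].

The standard direct proof of such results is due to [4] and [6]. It expands the log-likelihood and treats in turn the score, the fluctuation of the Hessian and a cubic remainder. In [6] this requires third derivatives with square integrable envelopes and an information matrix with bounded eigenvalues. Neither is assumed in [1]. The fixed point argument of [11] is brief, but its hypothesis is a uniform operator norm bound on the variation of the Hessian, which must then be verified. Another route is chaining; see for example [14], which assumes subgaussian increments.

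### 1.2. A direct approach

All these arguments approximate the likelihood uniformly on a ball. Only an upper bound is needed, and it can be obtained from expectations at one parameter value at a time. This paper makes two contributions.

(i) We prove the consistency theorem for mean and dispersion together, from one inequality of calculus and one lemma on a single observation. There is no expansion of the likelihood, no law of large numbers for its Hessian, and no covering argument.

(ii) We deduce sparsity by the Cauchy–Schwarz inequality. For both results the growth condition is relaxed to $m_n^2/n\to0$.

Some hypotheses have to be made explicit. The Bartlett identities, a standing assumption of [1], are understood to hold with locally bounded absolute expectations, as they do when obtained by dominated convergence. A general penalty must satisfy the smoothness condition of [6]. For sparsity, the penalty must carry its usual factor $n$, and the moment condition on the response is replaced by one on the second derivative of the deviance. These regularity conditions hold automatically for SCAD and for every model in Table 1 of [1]. Section 5 gives counterexamples to the unqualified statements for general penalties and general deviances.

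The ingredients have known sources. The use of the square root of the likelihood ratio is classical ([9]), and exponential bounds without covering numbers were obtained by [8]. Lemma 4.1 is a variant of the Aleksandrov–Bakelman–Pucci estimate ([7], Section 9.1). Integrals of Hessian determinants are used to study local optima in [13] and in the Kac–Rice analyses of [12] and [2]. The comparison on a sphere follows [4], and the maximization over the true submodel follows [5]. We have not found elsewhere their combination with the Cauchy–Binet formula in Proposition 4.1.

Sections 2 and 3 describe the model and the estimator. Section 4 contains the theorems and their proofs, and Section 5 discusses the hypotheses. The Appendix lists the regularity conditions and compares them with those of [1].

## 2. Proper dispersion models

Let $\Omega\subseteq\mathbb R$ be an open interval and $d$ a regular unit deviance. Thus $d\in C^2(\Omega\times\Omega)$, $d(\mu,\mu)=0$, $d(y,\mu)>0$ for $y\ne\mu$, and $\ddot d(\mu,\mu)=2/V(\mu)>0$, where dots denote derivatives in the second argument. In particular $\dot d(\mu,\mu)=0$. A regular proper dispersion model has densities

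$$f(y;\mu,\phi)=c(\phi)\exp\Big\{-\frac{d(y,\mu)}{2\phi}\Big\},\qquad \mu\in\Omega,\ \phi>0,\tag{2.1}$$

with respect to $\nu(dy)=V(y)^{-1/2}dy$.

As a function of $1/(2\phi)$, the quantity $1/c(\phi)$ is a Laplace transform that is finite on $(0,\infty)$. Hence $c$ is smooth, and the moments of $d(Y,\mu)$ are finite, continuous in $\phi$ and free of $\mu$. Moreover,

$$\partial_\mu\ln f=-\frac{\dot d(y,\mu)}{2\phi},\qquad \partial_\phi\ln f=\frac{d(y,\mu)-\mathbb E\,d(Y,\mu)}{2\phi^2}.\tag{2.2}$$

The Bartlett identities are

$$\mathbb E_{\mu,\phi}\,\dot d(Y,\mu)=0,\qquad \mathbb E_{\mu,\phi}\,\dot d(Y,\mu)^2=2\phi\,\mathbb E_{\mu,\phi}\,\ddot d(Y,\mu).\tag{2.3}$$

We say that they hold *locally uniformly* if, in addition, $\mathbb E_{\mu,\phi}|\ddot d(Y,\mu)|$ is locally bounded in $\mu$ for each $\phi$.

## 3. Estimation and variable selection

We observe an i.i.d. sample $(Y_i,\mathbf X_i,\mathbf Z_i)$, $i=1,\dots,n$. Given the covariates, $Y_i$ has density (2.1) with

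$$g(\mu_i)=\mathbf X_i^T\boldsymbol\beta,\qquad h(\phi_i)=\mathbf Z_i^T\boldsymbol\gamma .$$

The covariate vectors include any intercepts and may overlap. The parameter $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\gamma)$ has dimension $m=m_n$. Its true value $\boldsymbol\theta_0$ may depend on $n$, and $S=\{j:\theta_{0j}\ne0\}$. We write $f_\eta$ for the density (2.1) with predictor $\eta=(g(\mu),h(\phi))\in\mathbb R^2$.

With $\ell$ the conditional log-likelihood, the criterion is

$$J(\boldsymbol\theta)=\ell(\boldsymbol\theta)-n\sum_{j=1}^m\pi_j(|\theta_j|),\qquad \pi_j(s)=p_{\lambda_{kn}}(t_js).\tag{3.1}$$

Here $k=1$ for the mean coefficients, $k=2$ for the dispersion coefficients, and the $t_j\ge0$ are given weights. The penalties are continuous and nonnegative, and vanish at $0$. Put

$$a_n=\max_{j\in S}|\pi_j'(|\theta_{0j}|)|,\qquad b_n=\max_{j\in S}|\pi_j''(|\theta_{0j}|)|,$$

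and let $\underline\lambda_n$ and $\overline\lambda_n$ be the smaller and the larger of $\lambda_{1n},\lambda_{2n}$. For unit weights, $a_n$ and $b_n$ are the maxima over $k$ of the quantities $a_{kn}$ and $b_{kn}$ of [1].

**Remark 3.1.** The factor $n$ in (3.1) appears in [6] but is missing from display (3.3) of [1]. Sparsity needs it, since a slope $\lambda_{kn}\to0$ cannot balance a score of order $\sqrt n$. Theorem 4.1 below holds with or without this factor.

## 4. Theoretical results

The first theorem is the consistency theorem of [1], with $m_n^4/n\to0$ relaxed.

**Theorem 4.1.** *Assume Conditions 1–4 of the Appendix (bounded nondegenerate design, $C^2$ links, locally uniform Bartlett identities, smooth penalty). Suppose that $a_n=O(n^{-1/2})$, $b_n\to0$, and*

$$m_n^2/n\to0,\qquad (n/m_n)^{1/2}\underline\lambda_n\to\infty,\qquad \min_{j\in S}|\theta_{0j}|/\overline\lambda_n\to\infty .$$

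*Then, with probability tending to one, $J$ has a local maximizer $\widehat{\boldsymbol\theta}$ such that $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2=O_P((m_n/n)^{1/2})$.*

**Theorem 4.2.** *Assume in addition Condition 5 (a square integrable local bound for $\ddot d$) and*

$$\liminf_{n\to\infty}\ \min_{j\notin S}\ \liminf_{s\to0+}\ \pi_j'(s)/\underline\lambda_n>0.\tag{4.1}$$

*Then the local maximizer in Theorem 4.1 can be chosen so that, with probability tending to one, $\widehat\theta_j=0$ for all $j\notin S$.*

Below, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the usual order on symmetric matrices, and $|E|$ is the volume of a set $E$. The letter $C$ denotes constants that depend neither on $n$ nor on the radius parameter $K$.

### 4.1. Two lemmas

We use the change of variables inequality $|F(E)|\le\int_E|\det\nabla F|$. It holds for any $C^1$ map $F$ from an open subset of $\mathbb R^m$ into $\mathbb R^m$ and any compact subset $E$ of its domain ([3], Section 3.3).

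**Lemma 4.1.** *Let $G$ be a $C^2$ function on $\mathcal B=\{u\in\mathbb R^m:\|u\|<R\}$ that tends to $-\infty$ at the boundary. Suppose that $-\nabla^2G\preceq H$, where $H$ is continuous and positive semidefinite. Then*

$$\max_{\mathcal B}e^G\le\Big(\frac{e^2R^2}{m}\Big)^m\frac1{|\mathcal B|}\int_{\mathcal B}e^G\det H\,du .$$

*Proof.* For $\|v\|\le m/R$, the function $G(u)-v^Tu$ attains its maximum in $\mathcal B$. At that point $\nabla G=v$, $\nabla^2G\preceq0$ and $G\ge\max G-2m$. Let $E$ be the compact set defined by the last two inequalities. Then $\nabla G(E)$ contains the ball of radius $m/R$, so

$$(m/R^2)^m|\mathcal B|\le\int_E\det(-\nabla^2G)\,du\le e^{2m-\max G}\int_{\mathcal B}e^G\det H\,du.\qquad\square$$

By Condition 2, we can fix a compact rectangle $Q\subset g(\Omega)\times h((0,\infty))$ that contains a fixed neighbourhood of all true predictors.

**Lemma 4.2.** *Under Conditions 2 and 3 there are constants $\alpha,\delta>0$ and continuous functions $A_\eta(y),B_\eta(y)\ge1$ such that, for $\eta,\eta'\in Q$ with $\|\eta-\eta'\|\le\delta$,*

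$$-\nabla_\eta^2\ln f_\eta\preceq\operatorname{diag}(A_\eta,B_\eta),\qquad \int A_\eta B_\eta\sqrt{f_\eta f_{\eta'}}\,d\nu\le C,\tag{4.2}$$

$$\int\sqrt{f_\eta f_{\eta'}}\,d\nu\le e^{-\alpha\|\eta-\eta'\|^2}.\tag{4.3}$$

*Proof.* On $Q$, the entries $(1,1)$, $(1,2)$ and $(2,2)$ of the Hessian are bounded in absolute value by $C(|\dot d|+|\ddot d|)$, $C|\dot d|$ and $C(1+d)$. Since $2|\dot d\,v_1v_2|\le\dot d^2v_1^2+v_2^2$, we may take

$$A_\eta=C(1+\dot d^2+|\ddot d|),\qquad B_\eta=C(1+d).$$

Let $\phi_*=4\max_Q\phi$. As $f_{\eta'}\le C$,

$$B_\eta\sqrt{f_\eta f_{\eta'}}\le C(1+d)e^{-d/(4\phi)}\le Cf(\,\cdot\,;\mu,\phi_*).$$

The integral in (4.2) is therefore at most $C\,\mathbb E_{\mu,\phi_*}A_\eta(Y)$, which is bounded by Condition 3.

The left side of (4.3) equals $1-\frac12\int(\sqrt{f_\eta}-\sqrt{f_{\eta'}})^2d\nu$. If no $\alpha,\delta$ work, there are $\eta_k\ne\eta_k'$ in $Q$ with $\|\eta_k-\eta_k'\|\to0$ and

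$$\int\Big(\frac{\sqrt{f_{\eta_k}}-\sqrt{f_{\eta_k'}}}{\|\eta_k-\eta_k'\|}\Big)^2d\nu\to0 .$$

Along a subsequence, $\eta_k\to\eta$ and the direction of $\eta_k-\eta_k'$ converges. By Fatou's lemma and continuity, the derivative of $f_\eta(y)$ in the limiting direction vanishes for all $y$. By (2.2), there is then a pair $(c_1,c_2)\neq0$ with

$$c_1\dot d(y,\mu)+c_2\{d(y,\mu)-\mathbb E\,d(Y,\mu)\}=0\quad\text{for all }y.$$

Taking $y=\mu$ gives $c_2=0$, so $\dot d(\cdot,\mu)\equiv0$. But differentiating the identity $\dot d(\mu,\mu)=0$ gives $\partial_y\dot d(\mu,\mu)=-\ddot d(\mu,\mu)\ne0$, a contradiction. $\square$

### 4.2. The likelihood on a sphere

Let $W_i$ be the $2\times m$ matrix with rows $(\mathbf X_i^T,0)$ and $(0,\mathbf Z_i^T)$, and let $\Gamma=\sum_iW_i^TW_i$. Each entry of $\Gamma/n$ has variance $O(1/n)$, so $(\Gamma-\mathbb E\Gamma)/n$ has Frobenius norm $O_P(m/\sqrt n)=o_P(1)$. By Condition 1, $\Gamma\succeq\kappa nI$ with probability tending to one. For the rest of Section 4 we condition on covariates for which this holds. All bounds are uniform over such covariates.

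Use the coordinates $u=\Gamma^{1/2}(\boldsymbol\theta-\boldsymbol\theta_0)$ and put $U_i=W_i\Gamma^{-1/2}$. The $i$th predictor is $\eta_i(u)=\eta_i(0)+U_iu$, and

$$\sum_iU_i^TU_i=I,\qquad\|\boldsymbol\theta-\boldsymbol\theta_0\|\le\frac{\|u\|}{\sqrt{\kappa n}},\qquad\|U_iu\|\le C\sqrt{\frac mn}\,\|u\|.\tag{4.4}$$

Write $\Lambda(u)=\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta_0)$.

**Proposition 4.1.** *Assume Conditions 1–3 and $m^2/n\to0$. For each fixed $K\ge2$ and all large $n$,*

$$P\Big(\max_{\|u\|=K\sqrt m}\Lambda(u)\ge-\alpha K^2m\Big)\le\big(CK^2e^{-\alpha K^2/2}\big)^m .$$

*Proof.* Let $R=2K\sqrt m$. On $\|u\|\le R$, (4.4) gives $\|U_iu\|\le CKm/\sqrt n\to0$. So for large $n$, Lemma 4.2 applies to every pair $\eta_i(u),\eta_i(0)$. Define

$$G(u)=\tfrac12\Lambda(u)+\alpha\|u\|^2+2m\ln w(u),\qquad w(u)=1-\|u\|^2/R^2 .$$

Let $A_i,B_i$ be the values of $A_\eta(Y_i),B_\eta(Y_i)$ at $\eta=\eta_i(u)$, and let $D=\operatorname{diag}(A_1,B_1,\dots,A_n,B_n)$. Stack the $U_i$ into a $2n\times m$ matrix $U$. Then $-\nabla^2\Lambda\preceq U^TDU$ and $I=U^TU\preceq U^TDU$. Also

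$$-\nabla^2\ln w=\frac{2I}{R^2w}+\frac{4uu^T}{R^4w^2}\preceq\frac{4I}{R^2w^2}.$$

Since $8m/R^2\le1/2$, it follows that $-\nabla^2G\preceq H:=w^{-2}U^TDU$.

The powers of $w$ cancel in $e^G\det H$. Using $\|u\|^2=\sum_i\|U_iu\|^2$ and the Cauchy–Binet formula, we get

$$e^G\det H=\sum_T(\det U_T)^2\prod_{k\in T}D_{kk}\prod_{i=1}^n\xi_i,\qquad \xi_i=e^{\alpha\|U_iu\|^2}\sqrt{\frac{f_{\eta_i(u)}(Y_i)}{f_{\eta_i(0)}(Y_i)}} .$$

Here $T$ runs over the sets of $m$ rows of $U$, and $U_T$ is the corresponding square submatrix. The coefficients $(\det U_T)^2$ are nonrandom and sum to $\det(U^TU)=1$.

A set $T$ involves at most $m$ observations. By Lemma 4.2 there is a constant $C_1\ge1$ such that each of these contributes an expectation of at most $\mathbb E(A_iB_i\xi_i)\le C_1$. Every other observation contributes $\mathbb E\xi_i\le1$. By independence, $\mathbb E(e^G\det H)\le C_1^m$ for each $u$. Lemma 4.1 and Fubini's theorem now give

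$$\mathbb E\max e^G\le(4e^2C_1K^2)^m .$$

On the sphere $\|u\|=K\sqrt m$ we have $w=3/4$. So on the event in the statement, $\max e^G\ge(\tfrac9{16}e^{\alpha K^2/2})^m$, and Markov's inequality completes the proof. $\square$

### 4.3. Estimation and selection consistency

*Proof of Theorem 4.1.* Fix $K$ and let $\|u\|=K\sqrt m$. Then $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le K\sqrt{m/(\kappa n)}=o(\underline\lambda_n)$. For $j\in S$ and large $n$, Condition 4 therefore applies between $|\theta_{0j}|$ and $|\theta_j|$, and gives $|\pi_j''|\le b_n+o(1)=o(1)$ there. For $j\notin S$ the penalty is smallest at $\theta_{0j}=0$. Hence

$$n\sum_j\{\pi_j(|\theta_{0j}|)-\pi_j(|\theta_j|)\}\le na_n\sqrt m\,\|\boldsymbol\theta-\boldsymbol\theta_0\|+o(n)\|\boldsymbol\theta-\boldsymbol\theta_0\|^2\le(CK+o(1))m .$$

The same bound holds without the factor $n$ on the left. For large $K$ it is eventually below $\alpha K^2m$. By Proposition 4.1,

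$$J(\boldsymbol\theta)<J(\boldsymbol\theta_0)\quad\text{on the whole sphere }\|u\|=K\sqrt m\tag{4.5}$$

with probability at least $1-CK^2e^{-\alpha K^2/2}-o(1)$.

Let $\widehat K$ be the least integer $K\ge2$ for which the ball $\|u\|\le K\sqrt m$ lies in the parameter space and (4.5) holds. Call this ball $\widehat{\mathcal B}$. The last bound shows that $\widehat K$ exists with probability tending to one and that $\widehat K=O_P(1)$. By (4.5), a maximizer of $J$ over $\widehat{\mathcal B}$ is interior, so it is a local maximizer. By (4.4) it has the stated rate. $\square$

*Proof of Theorem 4.2.* Let $\mu_{0i}$ be the true value of $\mu_i$. With $\varepsilon$ as in Condition 5, put

$$M_i=\sup_{|\mu-\mu_{0i}|\le\varepsilon}\,(1+d+|\dot d|+|\ddot d|)(Y_i,\mu).$$

At $\mu=\mu_{0i}$, the second moment of $d$ is bounded by Section 2, and that of $\dot d$ by (2.3) and Condition 5. Integrating $\ddot d$ twice and using Condition 5 again gives $\mathbb EM_i^2\le C$.

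By (2.2) and (2.3), each derivative $\partial_j\ell(\boldsymbol\theta_0)$ with respect to $\theta_j$ is a sum of independent centred variables with bounded variances. Thus $\mathbb E\|\nabla\ell(\boldsymbol\theta_0)\|^2\le Cnm$. For fixed $K$, large $n$ and $\|u\|\le K\sqrt m$, the Hessian of $\ln f_\eta(Y_i)$ at $\eta_i(u)$ has norm at most $CM_i$. Since the entries of $W_i$ are bounded,

$$|\partial_j\ell(\boldsymbol\theta)-\partial_j\ell(\boldsymbol\theta_0)|\le C\sum_iM_i\|U_iu\|\le C\Big(\sum_iM_i^2\Big)^{1/2}\|u\| .$$

As $\widehat K=O_P(1)$, we conclude that

$$\sup_{\widehat{\mathcal B}}\max_j|\partial_j\ell|=O_P(\sqrt{nm})=o_P(n\underline\lambda_n).\tag{4.6}$$

Let $\widehat{\boldsymbol\theta}$ maximize $J$ among the points of $\widehat{\mathcal B}$ that vanish outside $S$. Since $\boldsymbol\theta_0$ is such a point, $\widehat{\boldsymbol\theta}$ is interior to $\widehat{\mathcal B}$ by (4.5), and it has the rate of Theorem 4.1.

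It remains to show that it is a local maximizer in all coordinates. By (4.1) there is $\zeta>0$ such that, for each large $n$, $\pi_j(s)\ge\zeta\underline\lambda_ns$ for all $j\notin S$ and all sufficiently small $s$. Let $\boldsymbol\theta^S$ be $\boldsymbol\theta$ with its coordinates outside $S$ set to zero. By (4.6), with probability tending to one, every $\boldsymbol\theta$ close enough to $\widehat{\boldsymbol\theta}$ satisfies

$$J(\boldsymbol\theta)\le J(\boldsymbol\theta^S)\le J(\widehat{\boldsymbol\theta}).\qquad\square$$

**Remark 4.1.** For SCAD, with the weights outside $S$ bounded away from $0$ and $\infty$, no special choice of maximizer is needed. On $\widehat{\mathcal B}$ we have $\max_{j\notin S}|\theta_j|=o_P(\underline\lambda_n)$. So, with probability tending to one, $\pi_j'(|\theta_j|)=t_j\lambda_{kn}$ whenever $j\notin S$ and $\theta_j\ne0$, and then $\partial_jJ\neq0$ by (4.6). On this event every local maximizer in $\widehat{\mathcal B}$ vanishes outside $S$.

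## 5. Further discussion

The two examples below explain why the statements of [1] need qualification. They are not used in the proofs.

### 5.1. General penalty functions

For the criterion (3.1), conditions on $a_n$ and $b_n$ cannot replace Condition 4. Take the normal model with $(\mu,\phi)=(\theta_1,\theta_2)$, true value $(1,1)$, unit weights and $\lambda_{1n}=\lambda_{2n}=\lambda=n^{-1/4}$. Let $p_\lambda'$ be smooth and nonincreasing, equal to $\lambda$ on $(0,1-2/n]$ and to $0$ on $[1-1/n,\infty)$. Then $a_n=b_n=0$.

A local maximizer near $(1,1)$ satisfies $\bar Y-\mu=\phi\,p_\lambda'(\mu)$. On the event $\bar Y<1-2/n$, whose probability tends to $1/2$, this forces $\mu=\bar Y-\phi n^{-1/4}$. So no local maximizer is $\sqrt n$-consistent.

### 5.2. General unit deviances

The conditions of [1], together with (2.3) at every parameter value, do not imply sparsity, even for SCAD with the factor $n$.

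Let $\rho$ be smooth, with $\rho(t)=t^2$ near $0$, $\rho(t)\ge t^2/2$ everywhere, and $\rho',\rho''$ of polynomial growth. Let it be constant on each interval $[10k-2,10k+2]$, $k\ge1$. Let $\chi\ge0$ be a nonzero smooth function supported in $[-1,1]$. Put $\mu_k=1+1/k$, and take smooth functions $\psi_k$ with disjoint compact supports, $|\psi_k|\le1$ and $\psi_k(\mu_k)=0$. On $\Omega=\mathbb R$ define

$$d(y,\mu)=\rho(y-\mu)+\sum_{k\ge1}\chi\big(y-\mu-10k-\psi_k(\mu)\big).$$

The sum is locally finite, so $d$ is a regular unit deviance with $V\equiv1$. Each bump only slides along an interval on which $\rho$ is constant. Hence $\int e^{-d/(2\phi)}dy$ is free of $\mu$, and the model is proper.

At any given $\mu$, the functions $d,\dot d,\ddot d$ agree with those of a model with at most one nonzero $\psi_k$. In that model one may differentiate under the integral sign, so (2.3) holds. Also $Y-\mu$ has Gaussian tails, locally uniformly in $\phi$ and uniformly in $\mu$.

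At $\mu=\mu_k$ the law of $Y$ does not depend on the slope $\psi_k'(\mu_k)$. We may therefore choose this slope nonzero and so large that $\mathbb E_{\mu_k,1}\dot d(Y,\mu_k)^2\ge k^4$.

Now let $\mu=\theta_1+\theta_2X$ and $\phi=\theta_3$, with $X$ uniform on $[-1,1]$ and $\boldsymbol\theta_0=(\mu_k,0,1)$. Use SCAD with unit weights and $\lambda_{1n}=\lambda_{2n}=k/\sqrt n$, and first fix $k$. Since $X$ is centred and independent of $Y$, the sums $n^{-1/2}\sum_iX_i\ddot d(Y_i,\mu)$ are bounded in $L^2$ for $\mu$ near $\mu_k$. Integrating in $\mu$ gives

$$n^{-1/2}\partial_2\ell(\boldsymbol\theta)=-\frac1{2\sqrt n}\sum_iX_i\dot d(Y_i,\mu_k)+o_P(1),$$

uniformly over $\boldsymbol\theta$ with $\theta_2=0$ and $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le k/\sqrt n$. The limit law is centred normal with variance at least $k^4/12$.

A local maximizer with $\theta_2=0$ must satisfy $|n^{-1/2}\partial_2\ell|\le k$. So for large $n$, the probability that one exists within $k/\sqrt n$ of $\boldsymbol\theta_0$ is at most $3/k$. Finally, let $k=k(n)\to\infty$ slowly enough. All hypotheses of Theorem 4.2 of [1] then hold, and its conclusion fails.

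Thus some uniform control of the derivatives of $d$ is needed for sparsity. We do not claim that our conditions are the weakest possible. We have not determined whether Condition 3 suffices for Theorem 4.2 without Condition 5. Nor have we determined whether Theorem 4.1 holds when the expectations in (2.3) are finite but not locally bounded.

## Appendix: Regularity conditions

All constants and compact sets below are independent of $n$.

**Conditions**

1. The entries of $\mathbf X$ and $\mathbf Z$ are uniformly bounded. The eigenvalues of $\mathbb E(\mathbf X\mathbf X^T)$ and $\mathbb E(\mathbf Z\mathbf Z^T)$ are at least $2\kappa>0$.
2. The links $g,h$ are $C^2$ with nonvanishing derivatives. The true predictor $(\mathbf X^T\boldsymbol\beta_0,\mathbf Z^T\boldsymbol\gamma_0)$ stays in a compact subset of $g(\Omega)\times h((0,\infty))$.
3. The identities (2.3) hold, and $\mathbb E_{\mu,\phi}|\ddot d(Y,\mu)|$ is locally bounded in $\mu$ for each $\phi$.
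4. There are $L_1,L_2$ such that $\pi_j''$ is $L_2$-Lipschitz on $(L_1\overline\lambda_n,\infty)$ for all $j\in S$.
5. (For Theorem 4.2 only.) For some $\varepsilon>0$, with $\mu_0=g^{-1}(\mathbf X^T\boldsymbol\beta_0)$,
$$\mathbb E\Big[\sup_{|\mu-\mu_0|\le\varepsilon}\ddot d(Y,\mu)^2\,\Big|\,\mathbf X,\mathbf Z\Big]\le C .$$

**Design and links.** In [1], both the covariates and $\|\boldsymbol\theta_0\|_1$ are bounded, so the true predictors are bounded. With the smoothness of the links assumed there, this gives our Condition 2 when the links map onto $\mathbb R$. For other links, Condition 2 is their requirement that $\boldsymbol\theta_0$ be interior, read uniformly in $n$. Their Condition 5, read per observation, bounds from below the eigenvalues of weighted versions of the matrices in our Condition 1. The weights are continuous functions of the true predictor and hence bounded, so our Condition 1 follows. We use neither design densities nor an upper bound on the eigenvalues.

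**Penalties.** Condition 4 is condition (D) of [6]. SCAD and the minimax concave penalty are constant beyond a multiple of $\lambda$. If the nonzero weights are bounded away from $0$, these penalties satisfy Condition 4, and the signal condition of Theorem 4.1 gives $a_n=b_n=0$ for large $n$. Condition (4.1) follows from the corresponding condition of [1] when the weights of the null coefficients are bounded away from $0$.

**Moments.** Condition 3 is a by-product of the usual derivation of (2.3). Suppose that, for each $\phi$, the first two $\mu$-derivatives of $f$ are locally dominated by integrable functions. With $\tau=1/(2\phi)$ we have $\partial_\mu^2f=\tau(\tau\dot d^2-\ddot d)f$ and

$$|\ddot d|\,e^{-\tau d}\le|\tau\dot d^2-\ddot d|\,e^{-\tau d}+2\,|\tfrac\tau2\dot d^2-\ddot d|\,e^{-\tau d/2}.$$

Domination at $\phi$ and $2\phi$ therefore gives the local bound.

Conditions 3 and 5 both follow from (2.3) whenever $d$ is a Bregman divergence in the response, that is, $\dot d=-2(y-\mu)/V(\mu)$. In that case $|\ddot d|\le C(1+|y|)$ for $\mu$ in a compact set, and (2.3) gives $\mathbb E(Y-\mu)^2=\phi V(\mu)$.

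They also hold in all six models of Table 1 of [1]. For $\mu,\mu_0$ in a compact subinterval of $\Omega$, direct differentiation gives

$$|\dot d(y,\mu)|+|\ddot d(y,\mu)|\le CF(y)\le C'\{1+d(y,\mu_0)\},$$

with $F$ as follows.

| model | $d(y,\mu)$ | $F(y)$ |
|---|---|---|
| normal | $(y-\mu)^2$ | $1+\lvert y\rvert$ |
| gamma | $2\{y/\mu-\ln(y/\mu)-1\}$ | $1+y$ |
| inverse normal | $(y-\mu)^2/(\mu^2y)$ | $1+y$ |
| lognormal | $(\ln y-\ln\mu)^2$ | $1+\lvert\ln y\rvert$ |
| von Mises | $2\{1-\cos(y-\mu)\}$ | $1$ |
| simplex | $(y-\mu)^2/\{y(1-y)\mu^2(1-\mu)^2\}$ | $1/\{y(1-y)\}$ |

The displayed bound implies $d(y,\mu)\ge\{d(y,\mu_0)-1\}/2$ for $\mu$ near $\mu_0$. This justifies differentiation under the integral sign, and hence (2.3). The moment bounds in Conditions 3 and 5 then follow from those for $d(Y,\mu_0)$ in Section 2.
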